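# Learning to Rent with Polynomial Separators: A Jump at Degree Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand, Ge, and Panigrahi showed that a learner for ski rental can save samples by discarding the seasons that end near the break-even time. The price is a dependence of $\epsilon^{-4}$ on the accuracy. We ask whether this price is necessary, and find that the answer depends on the degree of the surface separating short seasons from long ones. Suppose that the season length is an $L$-Lipschitz function of $d$ features, and that the separator has fixed degree $k$. In high dimensions, a competitive ratio of $1+\epsilon$ takes $\tilde\Theta(d^{k-1}L^2/\epsilon^2)$ samples if $k\le 3$, but $\Theta(d^{k-1}L^2/\epsilon^4)$ samples if $k\ge4$. For linear separators, this improves the known rate quadratically.

## 1 Introduction

Predictions can improve an online algorithm considerably [1], but they must first be learned from data. Anand, Ge, and Panigrahi [2] observed that less data is needed when the learner knows which mistakes matter. In ski rental, it is nearly harmless to misclassify a season that ends close to the break-even time. Their learner discards such seasons, which gives the remaining samples a margin. For a linear separator, this replaces the black-box sample bound $O(d/\epsilon^2)$ by $O(L^2/\epsilon^4)$.

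We study the cost of this exchange: *for which separators are the two extra powers of $1/\epsilon$ unavoidable?*

**The ski rental problem.** Renting costs $1$ per unit of time and buying costs $1$. The season has an unknown length $y>0$. Renting until time $\theta$ and then buying has competitive ratio
$$g(\theta,y)=\frac{y}{\min\{y,1\}}\ \text{ if } y<\theta,\qquad g(\theta,y)=\frac{1+\theta}{\min\{y,1\}}\ \text{ if } y\ge\theta .$$
We call $g-1$ the *excess*.

**The learning framework.** We use the model of [2, Section 4.1] with polynomial separators. An *instance of degree $k$* consists of a distribution of features $x$ on the unit ball of $\mathbb R^d$ and an $L$-Lipschitz function $f:\mathbb R^d\to(0,\infty)$. We require that $\{f\ge1\}=\{p\ge0\}$ for some nonzero polynomial $p$ of degree at most $k$. The season length is $y=f(x)$.

The learner sees $n$ independent samples $(x,y)$ and outputs a possibly randomized policy $\theta(\cdot)$, whose competitive ratio is $\mathrm{CR}=\mathbb E\,g(\theta(x),y)$. Let $n_k(d,L,\epsilon)$ be the least $n$ for which some learner achieves $\mathrm{CR}\le1+\epsilon$ with probability at least $2/3$ on every instance.

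**Our Contributions.** We determine the exponents of $d$, $L$, and $\epsilon$ for every degree.

**Theorem 1.** *Fix $k\ge1$. Let $\epsilon$ be sufficiently small, $L\ge2\sqrt k$, and $L^2/\epsilon^4\le d\le e^{L/\epsilon}$. Up to constants depending only on $k$, the following bounds hold for $n_k(d,L,\epsilon)$.*

| Degree | Lower bound | Upper bound |
|---|---|---|
| $k=1$ | $L^2/\epsilon^2$ | $L^2/\epsilon^2$ |
| $k=2,3$ | $d^{k-1}L^2/\epsilon^2$ | $(d^{k-1}L^2/\epsilon^2)\log^3(dL/\epsilon)$ |
| $k\ge4$ | $d^{k-1}L^2/\epsilon^4$ | $d^{k-1}L^2/\epsilon^4$ |

*The upper bounds hold for all $d\ge 1$ and $L\ge1$. They are attained by policies whose ratio is $O(1/\epsilon)$ on arbitrary inputs.*

The expensive mistake in ski rental is to buy early in a very short season. Such a season lies far from the separator, while a season that is barely worth buying for may lie close to it. The key issue is therefore whether a large margin helps when only *one* of the two labels has it.

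We show that it helps up to degree three. The underlying reason is that a cubic cannot have two isolated local minima. A quartic can have exponentially many, and we use them to enlarge the margin of one label without making the learning problem any easier.

Theorem 1 also shows that the dimension-free guarantee does not survive kernelization. The last corollary of [2, Section 4.1] asserts a bound of $O(L^2/\epsilon^4)$ whenever the data becomes linearly separable under a non-contracting feature map. The map $x\mapsto(x,x\otimes x)$ is non-contracting and bounded on the unit ball, so our lower bound for $k=2$ contradicts the corollary as stated. Such a map keeps the two classes away from each other, but need not keep them away from the separating hyperplane.

**Related Work.** The closest work is [2], from which we take the model and the idea of filtering samples. A sequel [3] uses regression, and needs the season length itself to be predictable by a class of small pseudo-dimension. Here only one level set of $f$ is assumed to be simple. Other ways of learning advice for ski rental appear in [4, 5].

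Margin bounds for hyperplanes are classical [6]. Recent work treats polyhedra [7] and abstract metric spaces [8]. For polynomials, Bubeck, Li, and Nagaraj [9] showed that interpolating random signs at $n$ random points in degree $k$ requires Lipschitz constant $\Omega(\sqrt{n/d^{k-1}})$; see also [10]. Our Theorem 5 has the same scaling, but concerns arbitrary points and constrains only the sign of the polynomial. Ahmadi and Zhang [11] proved that the local minima of a cubic form a convex set, and our Lemma 6 is a quantitative relative of this fact.

Our classifiers are one-inclusion predictors [12] for partial concepts [13]. We also use reweighting ideas from [14, 15] and a random tensor bound of Zhou and Zhu [16].

## 2 Preliminaries

The degree $k$ is fixed, and $\lesssim$ hides constants depending only on $k$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\mathbb R^d$. Balls $B(x,r)$ are closed, and $|p|_\infty=\max_{B(0,2)}|p|$. For matrices and tensors, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

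The coefficients of a univariate polynomial of degree at most $k$ are bounded by a constant times its maximum modulus on $[-1,1]$. Restricting to lines and polarizing gives the first inequality below, and summing over fibers gives the second:
$$r^j\|\nabla^jp(x)\|\lesssim\max_{B(x,r)}|p|,\qquad \|\nabla^jp(x)\|_F\le d^{(j-1)/2}\|\nabla^jp(x)\|\qquad(1\le j\le k).\tag{1}$$
By Taylor expansion, $p$ is $O(|p|_\infty)$-Lipschitz on $B(0,2)$, and
$$|p|_\infty\lesssim r^{-k}\max_{B(x,r)}|p|\qquad(\|x\|\le1,\ r\le1).\tag{2}$$

**Definition 1.** Points $x_1,\dots,x_n$ in the unit ball are *$(\alpha,\beta)$-shattered* if for every $\sigma\in\{\pm1\}^n$ there is a nonzero $p_\sigma\in\mathcal P_k$ such that
$$p_\sigma\ge0\text{ on }B(x_i,\alpha)\text{ when }\sigma_i=1,\qquad p_\sigma\le0\text{ on }B(x_i,\beta)\text{ when }\sigma_i=-1.$$
Let $D_k(\alpha,\beta)$ be the largest such $n$.

This is the VC dimension of a partial concept class, and it is nonincreasing in both arguments. It is at most $\dim\mathcal P_k$, since the integrals over small balls around the points take all sign patterns and hence are linearly independent functionals.

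We will need to prevent any single point from dominating a polynomial. For $0\le t<k$, let $v_{it}$ be the vector of monomials of degree at most $t$, evaluated at $x_i$.

**Lemma 2.** *Let $x_1,\dots,x_n$ lie in the unit ball.*

*(a) There are weights $w_i\ge0$ with sum $1$ such that, for all $i$, all $t<k$, and all $q\in\mathcal P_t$,*
$$w_iq(x_i)^2\lesssim\frac{d^t}{n}\sum_jw_jq(x_j)^2.$$

*(b) For every $\eta>0$, there is a set $S$ of at least $n/2$ indices such that the matrices $A_t=\eta\,\mathrm{Id}+\sum_{j\in S}v_{jt}v_{jt}^\top$ satisfy*
$$v_{it}^\top A_t^{-1}v_{it}\lesssim \frac{d^t}n\log(1+kn/\eta)\qquad(i\in S,\ t<k).$$

*Proof.* Put $A_t(w)=\eta\,\mathrm{Id}+\sum_iw_iv_{it}v_{it}^\top$ and $N_t=\dim\mathcal P_t\lesssim d^t$. Define
$$\Phi(w)=\sum_{t<k}\frac{\log\det A_t(w)}{N_t},\qquad \ell_i=w_i\frac{\partial\Phi}{\partial w_i}=\sum_{t<k}\frac{w_iv_{it}^\top A_t(w)^{-1}v_{it}}{N_t}.$$
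Then $\sum_i\ell_i\le k$.

For (a), minimize $\Phi(w)-\frac{2k}n\sum_i\log w_i$ over $(0,1]^n$. At the minimum, $\ell_i\le2k/n$, with equality unless $w_i=1$. Hence some $w_i$ equals $1$. For $q\in\mathcal P_t$ with coefficient vector $c$, Cauchy–Schwarz gives $w_iq(x_i)^2\le(2kN_t/n)\,c^\top A_t(w)c$. Let $\eta\to0$ along a sequence on which $w$ converges, and normalize.

For (b), start with all weights equal to $1$. While some $\ell_i$ exceeds $\frac{2k}n\log(1+kn/\eta)$, set that $w_i$ to $0$. By the matrix determinant lemma, this lowers $\Phi$ by at least $\ell_i$. Since $k\log\eta\le\Phi\le k\log(\eta+kn)$, at most $n/2$ indices are removed. ∎

## 3 A Multi-Scale Learning-to-Rent Algorithm

Our algorithm filters the samples asymmetrically, and at many scales. Let $\epsilon\le1/4$ be a power of two, and let $\Gamma=\{1/2,1/4,\dots,\epsilon\}$.

Every classifier uses the one-inclusion rule, which has the following guarantee [12, 13]. For a partial concept class of VC dimension $D$, take any finite sequence of examples labeled by one concept. If each example is predicted from the unordered collection of the others, then at most $D$ predictions are wrong.

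> **Algorithm 1: Multi-scale filtering**
>
> **Learning:** For each $\gamma\in\Gamma$, train two classifiers, discarding the samples that receive no label.
>
> - $\mathrm{Buy}_\gamma$ has label *yes* if $y>1+\gamma$, and *no* if $y<1-\epsilon$.
> - $\mathrm{Rent}_\gamma$ has label *yes* if $y<1-\gamma$, and *no* if $y>1+\epsilon$.
>
> **For test input $x$:** Find the largest $\gamma$ at which some classifier says *yes*. If it exists and $\mathrm{Buy}_\gamma$ says *yes*, set $\theta(x)=\epsilon$. Otherwise, set $\theta(x)=2$.

**Theorem 3.** *Let $D_\gamma=D_k(\gamma/L,\epsilon/L)$. Algorithm 1 has ratio at most $1+1/\epsilon$ on every input. On instances of degree $k$,*
$$\mathbb E[\mathrm{CR}]\le1+4\epsilon+\frac{2D_{1/2}}{\epsilon n}+\frac{12}n\sum_{\gamma\in\Gamma}\gamma D_\gamma .$$

*Proof.* The first claim follows from $g(\epsilon,y)\le1+1/\epsilon$ and $g(2,y)\le3$.

By the Lipschitz property, $p$ realizes the labels of $\mathrm{Buy}_\gamma$ with margins $(\gamma/L,\epsilon/L)$, and $-p$ does the same for $\mathrm{Rent}_\gamma$. The test example and the $n$ samples are exchangeable. So, for each classifier, the probability that the test example has a label and is misclassified is at most $D_\gamma/(n+1)$.

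If $|y-1|\le\epsilon$, either decision has excess at most $4\epsilon$. Otherwise, let $\gamma_0$ be the largest element of $\Gamma$ that is less than $|y-1|$. The right decision has excess at most $\epsilon$.

The algorithm makes the right decision unless a classifier at some scale $\gamma\ge\gamma_0$ errs. For instance, if $y>1$, it suffices that $\mathrm{Buy}_{\gamma_0}$ says *yes* and that $\mathrm{Rent}_\gamma$ says *no* for all $\gamma\ge\gamma_0$. A wrong decision has excess at most $6\gamma_0$ if $\gamma_0<1/2$, and at most $1/\epsilon$ always. It is therefore paid for by charging $1/\epsilon$ to each error at scale $1/2$, and $6\gamma$ to each error at any other scale $\gamma$. ∎

The next two sections prove the following estimates.

**Theorem 4.** *For $k\in\{2,3\}$ and $0<\beta\le\alpha\le1$, we have $D_k(\alpha,\beta)\lesssim d^{k-1}\alpha^{-2}\log^3(2d/\beta)$.*

**Theorem 5.** *For every $k\ge 1$ and $0<\alpha\le1$, we have $D_k(\alpha,\alpha)\lesssim d^{k-1}\alpha^{-2}$.*

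*Proof of the upper bounds in Theorem 1.* For $k=1$, translating the hyperplane gives $D_1(\alpha,\beta)\le D_1(\alpha/2,\alpha/2)\lesssim\alpha^{-2}$. Thus, for $k\le3$, we have $D_\gamma\lesssim K/\gamma^2$, where $K=L^2$ if $k=1$ and $K=d^{k-1}L^2\log^3(dL/\epsilon)$ otherwise. The expected excess is then $O(\epsilon+K/(\epsilon n))$.

For $k\ge4$, we use $D_\gamma\le D_\epsilon\lesssim d^{k-1}L^2/\epsilon^2$. The expected excess is then $O(\epsilon+d^{k-1}L^2/(\epsilon^3n))$.

In both cases, rescale $\epsilon$ by a constant and apply Markov's inequality. ∎

## 4 Separators of Degree at Most Three

In this section, we prove Theorem 4. The first lemma shows that a cubic cannot bend much between two points at which it is small and locally nonnegative.

**Lemma 6.** *Let $p\in\mathcal P_3$ and $\alpha\le1$. Call a point $x$ of the unit ball good if $p(x)>0$ and $p\ge0$ on $B(x,\alpha)$. Put $G_x=\nabla^2p(x)+3\alpha^{-2}p(x)\,\mathrm{Id}$. For good points $x,x'$:*

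1. *$G_x\succeq\alpha^{-2}p(x)\,\mathrm{Id}$.*
2. *$\langle\nabla p(x),h\rangle^2\lesssim p(x)\,h^\top G_xh$ for all $h$.*
3. *$(x'-x)^\top G_x(x'-x)\lesssim\alpha^{-2}(p(x)+p(x'))$.*

*Proof.* Since $p$ has degree at most three,
$$p(x+h)+p(x-h)=2p(x)+h^\top\nabla^2p(x)h.\tag{3}$$
Taking $\|h\|=\alpha$ gives $\nabla^2p(x)\succeq-2\alpha^{-2}p(x)\,\mathrm{Id}$, which is part 1.

For part 2, scale $h$ so that $h^\top G_xh=p(x)$. Then $\|h\|\le\alpha$, and (3) gives $0\le p(x+th)\le3p(x)$ for $|t|\le1$. The derivative at $t=0$ is therefore $O(p(x))$.

For part 3, let $h=x'-x$. The Hessian is affine, so
$$h^\top\big(\nabla^2p(x)+\nabla^2p(x')\big)h=2\langle\nabla p(x')-\nabla p(x),h\rangle.$$
Put $a=h^\top(G_x+G_{x'})h$ and $b=p(x)+p(x')$. Part 2 gives $a\lesssim\sqrt{ab}+b/\alpha^2$, and hence $a\lesssim b/\alpha^2$. ∎

We also use two standard inequalities for independent uniform signs $\sigma_i$. For $\Lambda\ge2$, write $\|X\|_{(\Lambda)}=(\mathbb E\|X\|^\Lambda)^{1/\Lambda}$.

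- **Noncommutative Khintchine inequality** [17]. For matrices $X_i$ with dimensions at most $e^\Lambda$, we have $\|\sum_i\sigma_iX_i\|_{(\Lambda)}\lesssim\sqrt{\Lambda v}$. Here $v=\max\{\|\sum_i X_iX_i^\top\|,\|\sum_i X_i^\top X_i\|\}$ is the *variance* of the sum.
- **Decoupling** [18, Section 6.1]. If $\sigma'$ is an independent copy of $\sigma$, then $\|\sum_{i\ne i'}\sigma_i\sigma_{i'}X_{ii'}\|_{(\Lambda)}\le4\|\sum_{i\ne i'}\sigma_i\sigma'_{i'}X_{ii'}\|_{(\Lambda)}$.

*Proof of Theorem 4.* Take an $(\alpha,\beta)$-shattered set. We will split it into two halves and label it at random. The positive points of each half will force the polynomial to be small on the other half, which gives a contradiction.

Let $W=100d/\beta$ and $\Lambda=5\ln W$. The set has at most $W^3$ points.

**Step 1: Normalization.** For each $p=p_\sigma$, let $\bar p$ be the average of its $2d$ translates by $\pm\beta/2$ along the coordinate axes. By (3),
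$$\bar p=\Big(1-\frac{\beta^2}{4\alpha^2}\Big)p+\frac{\beta^2}{8d}\operatorname{tr}\big(\nabla^2p+2\alpha^{-2}p\,\mathrm{Id}\big).$$
At a positive point $x_i$, the matrix in the last term is positive semidefinite. So $p(x_i)$ and the largest eigenvalue of $\nabla^2p(x_i)$ are at most $W^{O(1)}\bar p(x_i)$. By (3), (2), and (1), the same bound holds for the absolute values of all coefficients of $p$ and $\bar p$. In particular, $\bar p(x_i)>0$.

Replace $p$ by $\bar p$ and $\alpha$ by $\alpha/2$, and write $p_i=p(x_i)$. Now every positive point is good, and $p_i\le0$ at every negative point. Moreover, the coefficients of $p$ have size at most $W^{O(1)}p_i$ for each positive $i$.

Set $\eta=W^{-C_0}$ for a large constant $C_0$. Pass to the subset from Lemma 2(b), and call its size $n$. Then
$$v_{it}^\top A_t^{-1}v_{it}\le\tau_t:=C\Lambda d^t/n\qquad(t<k).$$
Write $\tau=\tau_{k-1}$ and $\tau'=\tau_{k-2}=\tau/d$. It suffices to reach a contradiction when $\Lambda^2\tau/\alpha^2$ is below a sufficiently small constant.

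**Step 2: Interpolation.** Give each point an independent uniform sign $\sigma_i$ and an independent uniform color out of two. Fix a color. Let $I$ be the set of points of that color, and let $J$ be the set of positive points of the other color.

Define $A_t^I$ and $A_t^J$ like $A_t$, with the sum restricted to $I$ or $J$. After conjugation by $A_t^{-1/2}$, their expected deviations from their means are $O(\sqrt{\Lambda\tau})$, by symmetrization and the Khintchine inequality. So with probability at least $0.99$, we have $A_t^I,A_t^J\succeq A_t/8$ for all $t<k$. The case $t=0$ shows that $J$ is nonempty. Condition on such $I$ and $J$; the signs on $I$ are still uniform.

For $i\in I$ and $j,l\in J$, define
$$P_{ij}=v_{i,k-1}^\top(A_{k-1}^J)^{-1}v_{j,k-1},\qquad R_{jl}=v_{j,k-2}^\top(A_{k-2}^J)^{-1}v_{l,k-2}.$$
Then $\|P\|\lesssim1$, and every row and column of $P$ has squared norm $O(\tau)$. Every entry of $R$, and the squared norm of every row and column of $R$, is $O(\tau')$.

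If $q\in\mathcal P_{k-1}$ has coefficient vector $c$, then
$$\Big|q(x_i)-\sum_{j\in J}P_{ij}q(x_j)\Big|=\eta\,\big|v_{i,k-1}^\top(A^J_{k-1})^{-1}c\big|\le\sqrt\eta\,\|c\|.\tag{4}$$
The same bound holds for $R$ and $\mathcal P_{k-2}$.

For $l\in J$, let $M^l=P\operatorname{diag}(R_{\cdot l})P^\top$, and let $r_{li}$ be the squared norm of its $i$-th row. Then $\|M^l\|\lesssim\tau'$ and $r_{li}\lesssim\sum_jP_{ij}^2R_{jl}^2$. So $r_{li}\lesssim\tau\tau'^2$, and the array $(r_{li})$ has row and column sums $O(\tau\tau')$.

Let $\bar x$ be the centroid of $J$, and put
$$u_i=x_i-\bar x,\qquad \mu_{li}=\tau_1\tau'+\frac{r_{li}}{\tau'},\qquad S_l=\eta\,\mathrm{Id}+\sum_{i\in I}\mu_{li}u_iu_i^\top .$$
The array $(\mu_{li})$ has row and column sums $O(\Lambda\tau)$.

**Step 3: The signs on $I$.** Let $I^+$ be the set of positive points of $I$. Define
$$\zeta_j=\sum_{i\in I}\sigma_iP_{ij},\qquad \xi_j=\sum_{i\in I}\sigma_iP_{ij}u_i,$$
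$$\Xi_j=\xi_j\xi_j^\top-2\sum_{i\in I^+}P_{ij}^2u_iu_i^\top,\qquad Y_l=\sum_{j\in J}R_{jl}\Xi_j.$$
We claim that with probability at least $0.99$, for all $j,l\in J$,
$$\zeta_j^2+\|\xi_j\|^2\lesssim\Lambda\tau,\qquad S_l\preceq2\eta\,\mathrm{Id}+4\sum_{i\in I^+}\mu_{li}u_iu_i^\top,\qquad \pm Y_l\preceq O(\Lambda)\,S_l.\tag{5}$$
Since $ne^{-\Lambda}\le10^{-4}$, Markov's inequality and a union bound reduce the claim to estimates in $\|\cdot\|_{(\Lambda)}$. The first estimate holds because both sums have variance $O(\tau)$.

For the others, fix $l$, drop it from the notation, and put $\tilde u_i=S^{-1/2}u_i$. Applying the bound $v_{i1}^\top(A_1^I)^{-1}v_{i1}\le8\tau_1$ to the affine function $\langle a,x-\bar x\rangle$ gives
$$\langle a,u_i\rangle^2\le8\tau_1\Big(2\eta\|a\|^2+\sum_{i'\in I}\langle a,u_{i'}\rangle^2\Big)\le\frac{16}{\tau'}\,a^\top Sa.$$
Therefore
$$\sum_i\mu_i\tilde u_i\tilde u_i^\top\preceq\mathrm{Id},\qquad\|\tilde u_i\|^2\lesssim1/\tau',\qquad\mu_i\|\tilde u_i\|^2\lesssim\tau.$$
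So $\sum_i\sigma_i\mu_i\tilde u_i\tilde u_i^\top$ has variance $O(\tau)$. Its norm is at most $1/2$ with the required probability, which gives the second estimate in (5).

For the third estimate, expand
$$S^{-1/2}YS^{-1/2}=\sum_{i\ne i'}\sigma_i\sigma_{i'}M_{ii'}\tilde u_i\tilde u_{i'}^\top-\sum_i\sigma_iM_{ii}\tilde u_i\tilde u_i^\top.$$
The last sum has variance $O(1)$, because $M_{ii}^2\|\tilde u_i\|^2\lesssim\mu_i$. Decouple the first sum to get $\sum_i\sigma_i\tilde u_iz_i^\top$, where $z_i=\sum_{i'\ne i}\sigma'_{i'}M_{ii'}\tilde u_{i'}$. Let $Z$ be the matrix with rows $z_i^\top$. Given $\sigma'$, the variance of the decoupled sum is at most a constant times
$$\max_i\frac{\|z_i\|^2}{\mu_i}+\frac{\|Z\|^2}{\tau'}.$$

Each $z_i$ is a sum of variance $O(r_i/\tau')=O(\mu_i)$, and the maximum over $i$ costs a factor $n^{1/\Lambda}=O(1)$. Also $Z=\sum_i\sigma_i'm_i\tilde u_i^\top$, where the $m_i$ are the columns of the off-diagonal part of $M$. This sum has variance $O(\tau')$, since
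$$\Big\|\sum_i\|\tilde u_i\|^2m_im_i^\top\Big\|\lesssim\frac{\|M\|^2}{\tau'}\lesssim\tau',\qquad\sum_i\|m_i\|^2\tilde u_i\tilde u_i^\top\preceq\tau'\,\mathrm{Id}.$$
Applying the Khintchine inequality in $\sigma$ and then in $\sigma'$ gives the bound $O(\Lambda)$. This proves (5).

**Step 4: The contradiction.** Fix colors and signs for which Steps 2 and 3 succeed for both colors, and let $p$ be the polynomial for these signs. Let $V>0$ be the sum of $p_i$ over all positive points. Call a quantity *negligible* if it has size at most $W^{O(1)}\sqrt\eta\,V$, with an exponent independent of $C_0$. By Step 1, the errors from (4) below are negligible.

Write $G_l=G_{x_l}$. By Lemma 6(3) and convexity, for $l\in J$ and any positive $i$,
$$u_i^\top G_lu_i\lesssim\alpha^{-2}\big(p_i+p_l+V/|J|\big).\tag{6}$$
Hence any nonnegative array $(c_{li})$ on $J\times I^+$ with row and column sums at most $s$ satisfies
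$$\sum_{l,i}c_{li}\,u_i^\top G_lu_i\lesssim sV/\alpha^2.\tag{7}$$
By the definition of $\Xi_j$,
$$\sum_{j\in J}\xi_j^\top G_j\xi_j=2\sum_{j\in J,\,i\in I^+}P_{ij}^2\,u_i^\top G_ju_i+\frac3{\alpha^2}\sum_{j\in J}p_j\operatorname{tr}\Xi_j+\sum_{j\in J}\langle\nabla^2p(x_j),\Xi_j\rangle.$$
The first two terms are at most $O(\Lambda\tau V/\alpha^2)$, by (7) and (5). By (4) for $R$, the third term equals $\sum_l\langle\nabla^2p(x_l),Y_l\rangle$ up to a negligible error.

By Lemma 6(1), $\nabla^2p(x_l)$ is a difference of two positive semidefinite matrices whose sum is at most $4G_l$. So (5) gives $\langle\nabla^2p(x_l),Y_l\rangle\lesssim\Lambda\langle G_l,S_l\rangle$. Using (5) again, and then (7) with the array $(\mu_{li})$, we get
$$\sum_{j\in J}\xi_j^\top G_j\xi_j\le O(\Lambda^2\tau V/\alpha^2)+\text{negligible}.\tag{8}$$

By Euler's identity, $q=kp-\langle\nabla p,x-\bar x\rangle$ lies in $\mathcal P_{k-1}$. Apply (4) to $q$ and to the coordinates of $\nabla p$:
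$$k\sum_{i\in I}|p_i|=k\sum_{i\in I}\sigma_ip_i=\sum_{j\in J}\zeta_jq(x_j)+\sum_{j\in J}\langle\nabla p(x_j),\xi_j\rangle+\text{negligible}.$$
Lemma 6(2) and (6) give $|q(x_j)|\lesssim(p_j+V/|J|)/\alpha$, so the first sum is $O(\sqrt{\Lambda\tau}\,V/\alpha)$. We bound the second sum by Lemma 6(2), Cauchy–Schwarz, and (8). Altogether,
$$\sum_{i\in I}|p_i|\le\Big(O(\Lambda\sqrt\tau/\alpha)+W^{O(1)}\eta^{1/4}\Big)V<\frac V2.$$
Adding this over both colors gives $V<V$, a contradiction. ∎

## 5 Separators of Any Degree

We now prove Theorem 5. A polynomial can keep its sign on a ball and still be tiny at the center, so bounds based on function values do not apply directly. Instead, we average the polynomials of nearby labelings, and compare the variation of the average on each ball with its sensitivity to that ball's label.

*Proof of Theorem 5.* The case $k=1$ is the classical margin bound [6]. Let $k\ge2$. We may assume that the shattered set has at least $Cd$ points, for a large constant $C$.

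**Step 1: Normalization.** Scale each $p_\sigma$ so that $|p_\sigma|_\infty=1$. These polynomials are $O(1)$-Lipschitz on $B(0,2)$. So each has absolute value at least $1/2$ at some point of a fixed net of size $e^{O(d)}$. An $e^{-O(d)}$ fraction of the labelings share both this point and the sign of $p_\sigma$ there.

By the Sauer–Shelah lemma, these labelings shatter at least a quarter of the points. Keep those points, call their number $n$, and choose every $p_\sigma$ from this subfamily. Write $B_i=B(x_i,\alpha)$. By (2), every convex combination $p$ of the $p_\sigma$ satisfies
$$\alpha^k\lesssim\max_{B_i}|p|\le1.\tag{9}$$
Put $\kappa=d^{k-1}/(\alpha^2n)$. We assume that $\kappa$ is below a small constant, and derive a contradiction.

**Step 2: A Hilbert norm.** Take the weights from Lemma 2(a). For $p\in\mathcal P_k$, define
$$o_i(p)=\max_{B_i}|p-p(x_i)|,\qquad m_i(p)^2=\sum_{j=1}^k\alpha^{2j}d^{1-j}\|\nabla^jp(x_i)\|_F^2,$$
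$$\|p\|^2=\sum_iw_i\big(\alpha\,p(x_i)^2+m_i(p)^2\big).$$
By (1), $m_i\lesssim o_i$, and so $\|p_\sigma\|\lesssim1$. Taylor expansion and Lemma 2(a), applied to each entry of $\nabla^jp$, give
$$w_im_i(p)^2\lesssim w_io_i(p)^2\lesssim\sum_{j=1}^k\alpha^{2j}w_i\|\nabla^jp(x_i)\|_F^2\lesssim\kappa\alpha^2\|p\|^2.\tag{10}$$

Next, $q=kp-\langle x,\nabla p\rangle$ lies in $\mathcal P_{k-1}$, and $\sum_iw_i(q(x_i)^2+\|\nabla p(x_i)\|^2)\lesssim\alpha^{-2}\|p\|^2$. Applying Lemma 2(a) to $q$ and $\nabla p$ gives $w_ip(x_i)^2\lesssim\kappa\|p\|^2$. So, if $\delta_i\in\mathcal P_k$ represents the functional $p\mapsto\sqrt{w_i}\,p(x_i)$, then
$$\|\delta_i\|^2\lesssim\kappa,\qquad\sum_j\langle\delta_i,\delta_j\rangle^2=\sum_jw_j\delta_i(x_j)^2\le\frac{\|\delta_i\|^2}{\alpha}\lesssim\frac\kappa\alpha.\tag{11}$$

**Step 3: Averaging.** Let $\sigma$ be uniform. Obtain $\sigma'$ by flipping each sign independently with probability $1/4$, and set $F(\sigma)=\mathbb E[p_{\sigma'}\mid\sigma]$. Write $F=a_i+\sigma_ib_i$, where the polynomials $a_i,b_i$ do not depend on $\sigma_i$. Then $a_i\pm2b_i=\mathbb E[p_{\sigma'}\mid\sigma,\ \sigma_i'=\pm1]$. Hence
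$$|a_i|\le2b_i\quad\text{on }B_i.\tag{12}$$

Put $U=\mathbb E\|F\|^2+\alpha^{2k}$ and $T=\sum_i\mathbb E\|b_i\|^2$. In terms of the Fourier coefficients of $\sigma\mapsto p_\sigma$,
$$\mathbb E\|F\|^2=\sum_S4^{-|S|}\|\hat p(S)\|^2,\qquad T=\sum_S|S|\,4^{-|S|}\|\hat p(S)\|^2.$$
Split the last sum at $|S|=2k\log_2(1/\alpha)$. Since $|S|4^{-|S|}\le2^{-|S|}$ and $\sum_S\|\hat p(S)\|^2\lesssim1$, we get
$$T\lesssim U\log(2/\alpha)\lesssim U/\sqrt\alpha.\tag{13}$$

Define $\lambda_i=\sqrt{w_i}\,(m_i(a_i)+\alpha^k)$, which does not depend on $\sigma_i$, and let $Q=\sum_i\mathbb E\lambda_i^2>0$. By (12) and (11), $w_iF(x_i)^2\le9w_ib_i(x_i)^2\lesssim\kappa\|b_i\|^2$. Also, $\mathbb E\,m_i(F)^2=\mathbb E\,m_i(a_i)^2+\mathbb E\,m_i(b_i)^2$. With (10) and (13), these give
$$U\le Q+O(\kappa\alpha T)\le Q+O(\kappa U).$$
Hence $U\le2Q$.

**Step 4: The contradiction.** By (1), (9), and (12), $\lambda_i\lesssim\sqrt{w_i}\,(b_i(x_i)+o_i(b_i))$. Multiply by $\lambda_i$, sum over $i$, and take expectations. With $Z=\sum_i\sigma_i\lambda_i\delta_i$, inequality (10) and Cauchy–Schwarz give
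$$Q\lesssim\mathbb E\langle F,Z\rangle+\sqrt{Q\kappa\alpha^2T}\lesssim\sqrt{Q\,\mathbb E\|Z\|^2}+\sqrt\kappa\,Q.\tag{14}$$
Let $\partial_j$ extract the coefficient of $\sigma_j$. Since $\lambda_i$ does not depend on $\sigma_i$,
$$\mathbb E\|Z\|^2=\sum_i\|\delta_i\|^2\,\mathbb E\lambda_i^2+\sum_{i\ne j}\langle\delta_i,\delta_j\rangle\,\mathbb E[\partial_j\lambda_i\,\partial_i\lambda_j].$$
The first sum is $O(\kappa Q)$.

For the second sum, put $X_{ij}=\mathbb E(\partial_j\lambda_i)^2$. The function $m_i$ is a seminorm, and $\partial_ja_i$ is the average of $b_j$ over $\sigma_i$. So $X_{ij}\le w_i\mathbb E\,m_i(b_j)^2$. This implies $\sum_{i\ne j}X_{ij}\le T$ and, by (10), $X_{ji}\lesssim\kappa\alpha^2\,\mathbb E\|b_i\|^2$. By Cauchy–Schwarz, (11), and (13), the second sum is at most
$$\sqrt T\,\Big(\sum_{i\ne j}X_{ji}\langle\delta_i,\delta_j\rangle^2\Big)^{1/2}\lesssim\kappa\sqrt\alpha\,T\lesssim\kappa Q.$$
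Now (14) gives $Q\lesssim\sqrt\kappa\,Q$, which is impossible for small $\kappa$. ∎

## 6 Lower Bounds

Both lower bounds come from one random construction. We use the following theorem of Zhou and Zhu [16]. Fix $k\ge2$, and let $X$ be an order-$k$ tensor of side $m$ with independent $\mathrm{Bernoulli}(s/m)$ entries. If $s\ge\log m$, then $\|X-\mathbb EX\|\lesssim\sqrt s$ with probability tending to $1$ as $m\to\infty$. For $k=1$, the same bound holds with probability $0.99$ by Markov's inequality.

*Proof of the lower bounds in Theorem 1.* Let $\gamma=9\epsilon$ and $m=\lfloor d/k\rfloor$. Let $s=L^2/(64C_1^2k\gamma^2)$, where the constant $C_1\ge1$ is specified below. Long seasons have length $1+\gamma$. Short seasons have length $y_-$ and probability $\pi$, chosen in one of two ways:

- **Case I** (any $k$): $y_-=1-\gamma$ and $\pi=1/2$.
- **Case II** ($k\ge4$): $y_-=\gamma$ and $\pi=\gamma^2$.

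We show that $n\le m^{k-1}s/(4\pi)$ samples do not suffice. The hypotheses of Theorem 1 ensure that $\log m\le s\le\gamma^2m$, and that $m$ and $s$ are large.

**The instance.** For $e\in[m]^k$, let $x_e\in(\mathbb R^m)^k$ be the corresponding tuple of standard basis vectors. We ignore the remaining coordinates, and scale the space by $1/\sqrt k$ at the end. Put each $e$ in a set $S$ independently with probability $s/(m\pi)$. Make each element of $S$ short independently with probability $\pi$, and long otherwise. The features are uniform on $\{x_e:e\in S\}$.

The indicator tensor $X$ of the short elements has independent $\mathrm{Bernoulli}(s/m)$ entries. Let $q$ be the multilinear form of $X-\mathbb EX$. Then $q(x_e)\ge3/4$ at short points, and $q(x_e)\le0$ at long points. By the tensor bound, for a suitable $C_1=C_1(k)$, with probability at least $0.99$,
$$|q(x_e+h)-q(x_e)|\le t:=C_1\sqrt s\,\|h\|\qquad\text{for all }e\text{ and all }\|h\|\le1.$$
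We show that on this event the data comes from an instance of degree $k$.

In Case I, take $p=1/2-q$. It has the correct sign at $x_e+h$ whenever $t\le1/8$. After scaling, every point has margin $\gamma/L$.

In Case II, take
$$p=\tfrac12-q-8C_1^2s\,\psi,\qquad\psi(z)=\sum_a(z_a^2-z_a)^2.$$
This has degree at most $k$ because $k\ge4$. Since $x_e$ has coordinates in $\{0,1\}$, we have $\|h\|^2/4\le\psi(x_e+h)\le9\|h\|^2/4$ for $\|h\|\le1/2$. At a long point, it follows that
$$p(x_e+h)\ge\tfrac12-t-18t^2>0\qquad\text{for }t\le1/8.$$
At a short point,
$$p(x_e+h)\le-\tfrac14+t-2t^2<0\qquad\text{for all }\|h\|\le1/2.$$
After scaling, long points still have margin $\gamma/L$, but short points now have margin $1/(2\sqrt k)\ge1/L$.

In both cases, the signed distance $\rho(x)=\operatorname{dist}(x,\{p<0\})-\operatorname{dist}(x,\{p\ge0\})$ is $1$-Lipschitz. Let $f$ be $1+L\rho$, clipped to $[y_-,1+\gamma]$. (If one of the two sets is empty, $f$ is constant.) Then $f$ is $L$-Lipschitz, $\{f\ge1\}=\{p\ge0\}$, and $f$ takes the prescribed values on the support.

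**The learner's excess.** We return to the unconditioned random construction. With probability at least $0.99$, the size $N=|S|$ is at least $m^{k-1}s/(2\pi)$. In that case at least $N/2$ points are unseen. Condition on $S$, the samples, and the output policy. Each unseen point is still short independently with probability $\pi$.

If $\theta\le y_-$, a short season has excess at least $1/y_--1\ge\gamma/(2\pi)$. If $\theta>y_-$, a long season has excess at least $\gamma$. Let $a_e$ be the probability that $\theta(x_e)\le y_-$. The excess at an unseen point, averaged over the policy's randomness, is at least
$$\frac{a_e\gamma}{2\pi}\,\mathbf 1\{e\text{ short}\}+(1-a_e)\gamma\,\mathbf 1\{e\text{ long}\}.$$
These variables are independent, with mean at least $\gamma/2$ and variance at most $\gamma^2/\pi$. By Chebyshev's inequality, their sum is at least $N\gamma/8$, except with probability $64/(N\pi)\le0.01$.

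Thus, with probability at least $0.97$, the instance is valid and $\mathrm{CR}\ge1+\gamma/8>1+\epsilon$. So the learner fails with probability greater than $1/3$ on some valid instance. ∎

## 7 Conclusion and Future Work

The $\epsilon^{-4}$ rate of margin-based learning-to-rent is optimal for separators of degree at least four. For lower degrees, the right exponent is two, because a large margin on one side of the separator already suffices. In every degree, the Lipschitz assumption removes exactly one power of the dimension from the black-box bound $O(d^k/\epsilon^2)$.

Three questions remain. Our bounds for degrees two and three differ by a factor $\log^3(dL/\epsilon)$. Our lower bounds cover only the stated range of $d$, so the transition to low dimensions is undetermined. Finally, we have not bounded running time, and it would be useful to attain these rates with a polynomial-time learner.
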